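# Understanding Over-fitting in Cox Models through Spacings

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-parametrized Cox models such as DeepSurv can drive their training loss to zero, and this process is usually explained by margin maximization. We prove that almost all of the descent obeys a different law. With $n$ subjects, the loss per event starts near $\log n$. On its way down to a constant, gradient flow maximizes the *product of the spacings* between consecutive risk scores, not the smallest spacing. The weight norm grows like the square root of time, and with orthonormal features and no censoring the scores follow the heat equation. We give non-asymptotic bounds for every linear or kernel model that admits interpolation, under any censoring pattern, and a counterpart for homogeneous deep networks whose tangent kernel stays well conditioned. The same analysis gives the sharp trade-off between training loss and score norm for all architectures, and proves a second descent of the test loss, with an explicit constant, under Gaussian features. Harmless interpolation requires $d\gg n^3$ Gaussian features, and $d\gg n^2$ features of any fixed kind, whereas $d\gg n$ suffices in regression. Both exponents are optimal.

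## 1 Introduction

Modern learning theory explains over-parametrized models through two principles. First, when a likelihood-based loss has no finite minimizer, gradient descent selects the direction of maximum margin (Soudry et al., 2018; Lyu and Li, 2020). Second, fitting noise can be harmless once the number of parameters $d$ is much larger than the sample size $n$, which allows a second descent of the test loss (Belkin et al., 2019; Bartlett et al., 2020).

Liu, Cai and Li (2025) asked how much of this carries over to survival analysis. They showed that DeepSurv, a network trained on the Cox partial likelihood, admits interpolation, and used a margin argument to show that it does not do so at finite norm. In their experiments the risk scores inflate rapidly once the training loss falls below that of the true model. The test loss shows a weak second descent that stays far above the classical minimum, which they call Pattern B.

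Their work leaves three related questions. The first is how efficiently a bounded model can approach the infimum of a loss that couples all subjects. The second is what training does on the way to that infimum. The third is whether a second descent can be proved, and whether it returns to the level of the classical sweet spot.

We answer these questions for the partial likelihood. A classifier needs only two groups of scores, but a Cox model must arrange all events in a line. As long as the scores have scale much less than $n$, neighboring events are separated by much less than one. In that range the loss acts as a logarithmic barrier on the gaps, not as an exponential penalty, so it measures the entropy of the scores. With $m$ events and $m\asymp n$, this has four consequences.

- **Implicit bias.** In linear and kernel models, gradient flow satisfies $\theta(t)\approx\sqrt{2mt}\,\theta^*$ over an explicit time window, where $\theta^*$ maximizes the product of spacings (Theorem 4.2). For orthonormal or high-dimensional Gaussian features, the window covers all but about $\log\log n$ of the total descent $\log n$. The direction $\theta^*$ can be almost orthogonal to the maximum-margin direction.
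- **Loss and norm.** For any architecture, a training loss of $\ell$ per event requires a score vector of norm of order $n^{3/2}e^{-\ell}$. We find the exact constant (Theorem 4.4).
- **Deep networks.** For homogeneous networks with a well-conditioned tangent kernel, the squared weight norm grows linearly in time and the direction is nearly stationary for the product of spacings (Theorem 4.7).
- **Test loss.** With Gaussian features and no censoring, fitting to level $\ell$ costs $n^3e^{-2\ell}/(4\pi e\,d)$ in test loss (Theorem 4.8). No fixed feature map with $d=o(n^2)$ can keep both the training and the test loss bounded (Theorem 4.9).

Proofs are collected in Appendix A.

## 2 Background and related work

### 2.1 Existing results on implicit bias and test loss

*Margins.* For separable data and exponential-tailed losses, linear models converge in direction to the maximum-margin solution, with norm of order $\log t$ (Soudry et al., 2018). Lyu and Li (2020) extended this to homogeneous networks through a monotone smoothed margin, and Theorem 4.7 is modeled on their strategy. These results fix the data and let $t\to\infty$. For a well-conditioned linear Cox model, their small-loss regime begins only after a normalized time of order $n^2$. We describe the preceding phase, which to our knowledge has not been characterized.

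*Cost of interpolation.* For squared loss, fitting below the noise level costs at least order $n/d$ in test loss (Muthukumar et al., 2020; Holzmüller, 2021; Ghosh and Belkin, 2023). These are the closest precedents for Theorems 4.8 and 4.9. Wu et al. (2025) compare early-stopped and interpolating estimators in logistic regression.

*Cox models.* Coolen et al. (2017), Zhang, Zhou and Ye (2022) and Massa, Mozeika and Coolen (2023) study the existence and bias of the maximum partial likelihood estimator when $d\asymp n$. That estimator does not exist in our regime. Chen, Wang and Wang (2026) show that survival likelihoods can improve while concordance does not change.

### 2.2 Spacings and entropy

Logarithms of spacings estimate entropy (Vasicek, 1976). Cheng and Amin (1983) and Ranneby (1984) maximized a product of spacings to fit univariate distributions, and we borrow their term. The heat equation is the Wasserstein gradient flow of entropy (Jordan, Kinderlehrer and Otto, 1998), a fact that underlies deterministic particle methods for diffusion (Carrillo, Craig and Patacchini, 2019). Wang and Isola (2020) relate contrastive losses to entropy. Our proofs start from the representation of the partial likelihood as a profile likelihood (Breslow, 1974; Johansen, 1983).

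## 3 Spacings and the maximum-spacing direction

Consider a right-censored dataset $\{(x_j,T_j,\delta_j)\}_{j=1}^n$ with $m\ge2$ events at distinct times. Label the events $1,\dots,m$ in time order and put $\nu=m-1$. Let $\mathcal R_k=\{j:T_j\ge T_k\}$. Subjects censored before the first event do not enter the loss and are discarded. For the others, let $k(j)=\max\{k\le m:j\in\mathcal R_k\}$. The loss of a score vector $z\in\mathbb R^n$ is

$$
\mathcal L(z)=\sum_{k=1}^m\Big[\log\sum_{j\in\mathcal R_k}e^{z_j}-z_k\Big],
$$

and $r=-\nabla\mathcal L(z)$ is the vector of martingale residuals. Unmarked norms are Euclidean or operator norms. The constants $c,C$ may change from line to line.

**Definition 3.1 (Concordant scores and mean spacing).** The cone of concordant scores is

$$
\mathcal C=\{w\in\mathbb R^n:\ w_1\ge\dots\ge w_m,\ \ w_j\le w_{k(j)}\text{ for censored }j\}.
$$

The spacings of $w\in\mathcal C$ are $g_k(w)=w_k-w_{k+1}$ for $k\le\nu$. Their geometric mean is $G(w)$.

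For $q\in\mathbb R^n$ put $y_k(q)=\sum_{j:k(j)\le k}q_j$. Let $\mathcal Q$ be the cone of vectors with $\sum_jq_j=0$, with $y_k(q)\ge0$ for all $k$, and with $q_j\le0$ for censored $j$. Let $Y(q)$ be the geometric mean of $y_1(q),\dots,y_\nu(q)$. Summation by parts and the AM–GM inequality give, for $q\in\mathcal Q$ and $w\in\mathcal C$,

$$
\langle q,w\rangle=\sum_{k\le\nu}y_k(q)g_k(w)+\sum_jq_j(w_j-w_{k(j)})\ \ge\ \nu\,Y(q)\,G(w).\tag{1}
$$

A linear model has $z=X\theta$ for a feature matrix $X$. This includes kernel models, random features and last-layer training. We say that it admits interpolation if $\inf_\theta\mathcal L(X\theta)=0$. Equivalently, some $X\theta$ lies in the interior of $\mathcal C$.

**Definition 3.2 (Maximum-spacing direction).** For a linear model that admits interpolation, let

$$
\Gamma=\max\{G(X\theta):\ \|\theta\|\le1,\ X\theta\in\mathcal C\},
$$

and let $\theta^*$ be the maximizer. We write $\Gamma_0$ for the value of $\Gamma$ when $X=I$.

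The maximum-margin direction maximizes the smallest gap over all comparable pairs. The direction $\theta^*$ instead uses every gap between consecutive events, and it requires no gap at all between an event and a censored subject.

The function $\frac12\|\theta\|^2-\nu\log G(X\theta)$ is strongly convex on $\{X\theta\in\mathcal C\}$. Let $\theta^\circ$ be its minimizer and $w^\circ=X\theta^\circ$. The constraints are linear, so there is a multiplier $q^\circ\in\mathcal Q$ with

$$
\theta^\circ=X^\top q^\circ,\qquad y_k(q^\circ)=1/g_k(w^\circ),\qquad q^\circ_j\,(w^\circ_j-w^\circ_{k(j)})=0.\tag{2}
$$

By (1), $\|\theta^\circ\|^2=\langle q^\circ,w^\circ\rangle=\nu$. Since $G$ is homogeneous, $\theta^*=\theta^\circ/\sqrt\nu$ is unique and $Y(q^\circ)=1/(\sqrt\nu\,\Gamma)$.

Three numbers set the time scales:

$$
\Lambda=\|X\|^2,\qquad \lambda=\min_{q\in\mathcal Q,\ \|q\|=1}\|X^\top q\|^2,\qquad \tau=\max\Big\{\frac1\lambda,\ \max_j\,(q_j^\circ)_+^2\Big\}.
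$$

By (1), $\lambda>0$ whenever the model admits interpolation, even if $d<n$. It is at least the smallest eigenvalue of $XX^\top$. Since $\|q^\circ\|^2\le\nu/\lambda$, we always have $\tau\le n/\lambda$.

## 4 Theoretical analysis

We first compare the loss with the spacing barrier $-\nu\log G$. We then treat linear models, arbitrary networks, homogeneous networks and the test loss in turn.

### 4.1 The partial likelihood as a barrier

**Theorem 4.1 (Spacing inequalities).** *Let $z\in\mathbb R^n$ have residual vector $r$. For every $w\in\mathcal C$ with $G(w)>0$,*

$$
\mathcal L(z)\le-\nu\log G(w)+\langle r,w-z\rangle+18\|w\|^{2/3}+2n^{2/3}\|r\|^{2/3}.\tag{3}
$$

*For every $q\in\mathcal Q$ with $Y(q)>0$ and $\max_jq_j\le1$,*

$$
\mathcal L(z)\ge\nu\log Y(q)+\nu-\langle q,z\rangle-\|q\|^2.\tag{4}
$$

Neither inequality requires $z$ to be concordant. The last two terms of (3) are $o(n)$ when $w$ has root mean square $o(n)$ and the residuals have root mean square $o(1)$. In a Cox model the residuals vanish long before the loss does, and our results describe the phase between these two moments.

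### 4.2 Linear and kernel models

Consider the gradient flow $\dot\theta=-X^\top\nabla\mathcal L(X\theta)$ with $\theta(0)=0$.

**Theorem 4.2 (Implicit bias toward maximum spacing).** *There is an absolute constant $C$ such that, for every dataset, every linear model that admits interpolation, and all $\tau\le t\le n^2/\Lambda$,*

$$
\big\|\theta(t)-\sqrt{2\nu t}\,\theta^*\big\|^2\le C\,nt\,\varepsilon(t),\qquad
\Big|\mathcal L(X\theta(t))+\nu\log\big(\Gamma\sqrt{2\nu t}\big)\Big|\le C\,n\sqrt{\varepsilon(t)},
$$

*where*

$$
\varepsilon(t)=(\tau/t)^{1/3}+(\Lambda t/n^2)^{1/3}.
$$

*Moreover, $\|r(t)\|^2\le64n/(\lambda t)$ for all $t>0$.*

Thus, if $m\asymp n$ and $\tau\ll t\ll n^2/\Lambda$, the direction of $\theta(t)$ is $\theta^*+o(1)$. The squared norm is $(2+o(1))mt$, whatever the features and the censoring pattern.

This window is nonempty for every dataset with $\Lambda/\lambda=o(n)$. For orthonormal features, and for the Gaussian features of Section 4.5, we prove $\Lambda\tau=O(\log n)$ (Lemmas A.3 and A.4). The window then contains $\log n\ll\Lambda t\ll n^2$. Across it, the loss per event falls from about $\log n-\frac12\log\log n$ to any level that tends to infinity.

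*Remark 4.3 (The two directions can be nearly orthogonal).* Take no censoring, fix a small $\eta>0$, and let $k_0=\lfloor\eta n\rfloor$. Let $X$ be diagonal, with entries $\eta^2$ for $k\le k_0$ and $1$ otherwise. Its condition number does not grow with $n$.

By (2), $\sum_{k\le k_0}(\theta^\circ_k)^2=k_0-1+y_{k_0}(q^\circ)w^\circ_{k_0}$. Here $y_{k_0}(q^\circ)=-\sum_{k>k_0}\theta_k^\circ\le n$ and $w_{k_0}^\circ\le\eta^2\sqrt{n/k_0}$. So $\theta^*$ has at most $2\eta+o(1)$ of its squared norm on the first $k_0$ coordinates.

A unit margin costs at least $(k_0^3-k_0)/(12\eta^4)$ in squared norm on those coordinates. The scores $(k_0+1)/2-k$ pay exactly this, plus at most $n^3$ elsewhere. So the maximum-margin direction has at most $12\eta+o(1)$ of its squared norm on the remaining coordinates. The cosine between the two directions is therefore at most $5\sqrt\eta+o(1)$.

### 4.3 Arbitrary networks

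The next result concerns score vectors, so it applies to every architecture and every optimizer.

**Theorem 4.4 (Sharp trade-off between loss and norm).**

*(a) For every censoring pattern, $1/(m\sqrt n)\le\Gamma_0\le Cm^{-3/2}$. Without censoring, $n^{3/2}\Gamma_0\to\sqrt{2\pi e}$.*

*(b) If $\|z\|\le B$ and $B^2\ge4\nu(1+\log m)$, then*

$$
\mathcal L(z)\ge-\nu\log(\Gamma_0B)-\nu^2/B^2.
$$

*(c) If $m\asymp n$ and $n\log n\ll B^2\ll n^3$, then $\min_{\|z\|\le B}\mathcal L(z)=-\nu\log(\Gamma_0B)+o(n)$.*

When $m\asymp n$ and $ne^{-\ell}\gg\sqrt{\log n}$, part (b) with $B$ slightly below $e^{-\ell}/\Gamma_0$ gives

$$
\mathcal L(z)\le\nu\ell\quad\Longrightarrow\quad\|z\|\ge(1-o(1))\,e^{-\ell}/\Gamma_0\asymp n^{3/2}e^{-\ell}.\tag{5}
$$

For a last layer $z=Wf(x)+b$, shift invariance of the loss turns this into $\|W\|\gtrsim ne^{-\ell}/\max_{i,j}\|f(x_i)-f(x_j)\|$. The margin budget of Liu, Cai and Li has $\log(1/\mathcal L)$ in place of $ne^{-\ell}$, and applies only once the total loss is below a constant.

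**Corollary 4.5 (Normal scores).** *Let $X=I$, with no censoring, and let $\Phi$ be the standard normal distribution function. If $\log n\ll t\ll n^2$, then*

$$
\frac1n\sum_{k=1}^n\Big[\frac{z_k(t)}{\sqrt{2t}}-\Phi^{-1}\Big(1-\frac k{n+1}\Big)\Big]^2\to0.
$$

The fitted scores are asymptotically distributed as $N(0,2t)$, the fundamental solution of the heat equation. Margin maximization would give equally spaced scores.

### 4.4 Homogeneous deep networks

Let the score vector $z_\theta$ be locally Lipschitz in $\theta$, with $z_{c\theta}=c^Dz_\theta$ for $c>0$ and some $D\ge1$. A bias-free ReLU network of depth $D$ is an example. By a gradient flow we mean a locally absolutely continuous path on $[0,\infty)$ such that, for almost every $t$, some matrix $J=J(t)$ satisfies

$$
\dot\theta=J^\top r,\qquad\dot z=J\dot\theta,\qquad J\theta=Dz.
$$

For smooth networks $J$ is the Jacobian. For ReLU-type networks these identities hold along the subgradient flow (Davis et al., 2020; Lyu and Li, 2020).

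**Assumption 4.6.** There are $\lambda>0$, $\kappa\ge1$ and $\alpha\in[0,\frac12]$ such that, along the path and with $\sigma=\sqrt{\lambda/n}\,\|\theta\|^D$,

$$
\|J^\top q\|^2\ge\lambda\|\theta\|^{2D-2}\|q\|^2\ \ (q\in\mathcal Q),\qquad\|J\|^2\le\kappa\lambda\|\theta\|^{2D-2},\qquad\|z\|_\infty\le\sqrt\kappa\,n^\alpha\sigma.
$$

The second condition gives $\|z\|\le\sqrt{\kappa n}\,\sigma$, so the third is automatic for $\alpha=\frac12$. The tangent kernel $JJ^\top$ is allowed to change during training.

The assumption holds for two-layer leaky ReLU networks of any width on well-conditioned, linearly independent inputs. Suppose the activation has slopes $s_0\in(0,1]$ and $1$, and the input Gram matrix has eigenvalues in $[\lambda_1,\lambda_2]$. With hidden weights $W_1$ and output weights $W_2$, differentiation gives

$$
s_0^2\lambda_1\|W_2\|^2\|q\|^2\le\|J^\top q\|^2\le\lambda_2\|\theta\|^2\|q\|^2.
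$$

The flow conserves $\|W_2\|^2-\|W_1\|_F^2$. If this is initially nonnegative, then $\|W_2\|^2\ge\|\theta\|^2/2$ throughout, and we may take $\kappa=2\lambda_2/(s_0^2\lambda_1)$.

**Theorem 4.7 (Spacing maximization in homogeneous networks).** *Let $n\to\infty$ with $m\asymp n$. Suppose Assumption 4.6 holds with $D,\kappa,\alpha$ fixed, and fix $\alpha<a<b<1$. Suppose that initially $\sigma\le n^a$ and the loss is below that of a constant score. Then the first times $t_a,t_b$ at which $\sigma$ reaches $n^a,n^b$ are finite, and the following hold uniformly on $[t_a,t_b]$.*

*(a) $\|\theta(t)\|^2=(1+o(1))\{\|\theta(t_a)\|^2+2D\nu(t-t_a)\}$.*

*(b) The smoothed normalized spacing $e^{-\mathcal L/\nu}/\|\theta\|^D$ is nondecreasing up to a factor $1+o(1)$.*

*(c) In the logarithmic clock $ds=D\nu\,dt/\|\theta\|^2$, the interval has length $(b-a)D^{-1}\log n+o(1)$. Fix $\epsilon\in(0,1)$. For large $n$, outside a set of length at most $C/\epsilon$, we have $\mathcal L/\nu=\log(n/\sigma)+O(1)$, and there is $\hat z\in\mathcal C$ with $\|\hat z-z\|_1=o(n)$ and*

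$$
G(\hat z)\ \ge\ e^{-\mathcal L/\nu}\ \ge\ e^{-\epsilon}\max\{G(J\vartheta/D):\ \|\vartheta\|\le\|\theta\|,\ J\vartheta\in\mathcal C\}.
$$

The linear model $\vartheta\mapsto J\vartheta/D$ uses the current tangent features and reproduces $z$ at $\vartheta=\theta$. Optimality in this model is the first-order condition for maximizing $G(z_\theta)$ at fixed weight norm. Part (c) says that this condition nearly holds for all but a vanishing fraction of logarithmic time.

### 4.5 Test loss under Gaussian features

From now on the data are i.i.d., event times are continuous, and $p=\mathbb P(\delta=1)>0$. For a score function $f$, let

$$
\mathcal L_{\rm test}(f)=\mathbb E\big[\delta\{\log S_f(T)-f(x)\}\big],\qquad S_f(t)=\mathbb E\big[\mathbf 1\{T\ge t\}e^{f(x)}\big].
$$

This is the population partial likelihood: the loss per subject on a large test set, after removing a term that does not depend on $f$.

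Let $x=(U,V)$. The triple $(U,T,\delta)$ has a fixed law, with $U$ sub-Gaussian and of fixed dimension, so censoring may depend on $U$. The additional features $V\sim N(0,I_d)$ are independent of this triple. Assume that $\beta\mapsto\mathcal L_{\rm test}(\langle\beta,U\rangle)$ has a unique minimizer $\beta^*$, with value $\mathcal L^*_{\rm test}$. This value is the classical sweet spot. For linear scores define

$$
\mathcal E(\ell)=\inf\{\mathcal L_{\rm test}(\theta)-\mathcal L_{\rm test}^*:\ \mathcal L(X\theta)\le\nu\ell\},\qquad
\Pi=\frac{p\,e^{-2\ell}}{2d\,\Gamma_0^2}\asymp\frac{n^3e^{-2\ell}}d,
$$

where $\inf\emptyset=\infty$. Without censoring, $\Pi=(1+o(1))\,n^3e^{-2\ell}/(4\pi e\,d)$.

**Theorem 4.8 (Second descent and the cubic law).** *There are constants $C_0,C$, depending only on the law of $(U,T,\delta)$, for which the following hold. In (a) and (b), let $d\ge C_0n$, $\ell\to\infty$ and $ne^{-\ell}\gg\sqrt{\log n}$.*

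*(a) Let $\hat\theta$ be gradient flow from zero, stopped when $\mathcal L=\nu\ell$. With probability tending to one,*

$$
\big|\mathcal L_{\rm test}(\hat\theta)-\mathcal L_{\rm test}(0)-\Pi\big|\le\big(C\sqrt{n/d}+o(1)\big)(1+\Pi).
$$

*(b) If $\Pi\to\Pi_\infty\in[0,\infty]$ in probability, then $\mathcal E(\ell)\to\Pi_\infty$ in probability.*

*(c) Fix $\ell>0$ and let $d$ be arbitrary. Then $\mathcal E(\ell)\to0$ in probability if and only if $d/n^3\to\infty$. If $d/n^3\to0$, then $\mathcal E(\ell)\to\infty$ in probability.*

Part (a) proves Pattern B in this model. The test loss is of order $n^2e^{-2\ell}$ when $d$ is a large multiple of $n$, and then descends like $1/d$. It levels off at $\mathcal L_{\rm test}(0)$, which lies above the sweet spot whenever $\beta^*\ne0$. Part (b) shows that no estimator avoids the price $\Pi$, even one that knows $\beta^*$.

### 4.6 Test loss under arbitrary features

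Let the law of $(x,T,\delta)$ be fixed. Suppose follow-up ends at $t_{\max}$, and that $\mathbb P(T=t_{\max}\mid x)\ge c_0$ and $\mathbb P(\delta=1\mid x)\ge c_0$ for some $c_0>0$.

**Theorem 4.9 (The quadratic law).** *Fix $\ell>0$.*

*(a) Let $\mathcal F_n$ be any linear space of integrable functions of $x$, chosen independently of the data, of dimension $d=o(n^2)$. Then*

$$
\inf\{\mathcal L_{\rm test}(f):\ f\in\mathcal F_n,\ \mathcal L(f)\le\nu\ell\}\to\infty\quad\text{in probability.}
$$

*(b) Suppose $x$ has no atoms, $f^*$ is bounded, and $d/n^2\to\infty$. Then there are spaces $\mathcal F_n$ of dimension at most $d$ for which this infimum is at most $\mathcal L_{\rm test}(f^*)+o_P(1)$.*

Part (a) covers any network, of any depth, whose last layer is trained on frozen features. Part (b), with $f^*$ the true log-hazard ratio, shows that the exponent two cannot be increased.

### 4.7 Summary

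Between the vanishing of its residuals and the vanishing of its loss, a Cox model behaves like an entropy maximizer (Theorems 4.1, 4.2 and 4.7). Each further unit of training loss per event multiplies the required score norm by $e$ (Theorem 4.4). Under Gaussian features it multiplies the price in test loss by $e^2$ (Theorem 4.8).

For comparison, Nnet-Survival with a fixed number of intervals reaches any fixed loss per subject with logits of total norm $O(\sqrt n)$. The partial likelihood needs $n^{3/2}$. This extra factor $n$ is the cost of coupling subjects through risk sets, and it produces the quadratic and cubic laws.

## 5 Future work

Our dynamical results concern full-batch gradient flow with distinct event times. Mini-batches, ties and adaptive optimizers change either the risk sets or the geometry, and we do not treat them. Beyond two-layer leaky ReLU networks, Assumption 4.6 remains a hypothesis. Theorems 4.8 and 4.9 concern fixed features, and the corresponding law for learned features is open.

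## Appendix A Proofs

### A.1 Three lemmas

For $z\in\mathbb R^n$ let $S_k=\sum_{j\in\mathcal R_k}e^{z_j}$, with $S_{m+1}=0$. Let $H_k=\sum_{i\le k}1/S_i$ be the Breslow estimator. Put

$$
h_k=-\log H_k,\qquad g_k=h_k-h_{k+1},\qquad u_j=z_j-h_{k(j)},\qquad y_k=y_k(r).
$$

**Lemma A.1 (Breslow decomposition).** *We have $r_j=\delta_j-e^{u_j}$ and $r\in\mathcal Q$. For $k\le\nu$, we have $y_k>0$ and $1/(1+y_k)\le g_k\le1/y_k$. Furthermore,*

$$
\mathcal L(z)=\sum_{k\le\nu}\log(1+y_k)+M,\qquad M=\sum_j\{e^{u_j}-\delta_j(1+u_j)\}\ge0,\tag{6}
$$

$$
\langle q,z\rangle=\sum_{k\le\nu}y_k(q)\,g_k+\langle q,u\rangle\qquad(q\in\mathcal Q),\tag{7}
$$

*and $\langle r,z\rangle\le n$.*

*Proof.* Differentiation gives $r_j=\delta_j-e^{z_j}H_{k(j)}$. Hence

$$
y_k=k-\sum_{i\le k}\frac{S_i-S_{k+1}}{S_i}=S_{k+1}H_k,
$$

which is positive for $k\le\nu$ and zero for $k=m$. So $r\in\mathcal Q$, and $S_kH_k=1+y_{k-1}$ with $y_0=0$. It follows that $g_k=\log(1+1/y_k)$, which gives the bounds on $g_k$.

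It also follows that $\log S_k-z_k=\log(1+y_{k-1})-u_k$. Summing over $k$ and using $\sum_je^{u_j}=m$ gives (6). Identity (7) is summation by parts.

Finally, $y_kg_k\le1$, while $r_ju_j\le0$ for events and $r_ju_j\le1/e$ for censored subjects. So (7) gives $\langle r,z\rangle\le n$. ∎

**Lemma A.2 (Total logarithmic spacing).** *If $v\in\mathbb R^m$ is nonincreasing, then $\sum_{k\le\nu}\log(1+v_k-v_{k+1})\le9\|v\|^{2/3}$.*

*Proof.* Assume $s=\|v\|^{2/3}>0$. Cut the intervals $[v_{k+1},v_k]$ at the points $\pm2^is$, $i\ge0$. Since $\log(1+x)$ is subadditive, it suffices to sum over the pieces.

The pieces in $[-s,s]$ contribute at most $2s$. A piece in $[2^is,2^{i+1}s]$ comes from an index with $v_k>2^is$, and there are at most $4^{-i}s$ such indices. By $\log(1+x)\le\sqrt x$ and Cauchy–Schwarz, these pieces contribute at most $(4^{-i}s\cdot2^is)^{1/2}=2^{-i/2}s$. The negative side is symmetric, and $2+2\sum_{i\ge0}2^{-i/2}<9$. ∎

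**Lemma A.3 (Largest event score).** *Suppose the pair in (2) satisfies $w_j^\circ=\xi_j+c_jq_j^\circ$ for all $j$, with $|\xi_j|\le\xi$ and $0<c_j\le\bar c$. Then*

$$
\max_{k\le m}(w_k^\circ)^2\le4\xi^2+4\bar c\,(1+\log m).
$$

*In particular, $\tau\le4(1+\log m)$ when $X=I$.*

*Proof.* We drop the superscripts. Suppose $w_k>2\xi$. Every event $i\le k$ then has $q_i\ge w_k/(2\bar c)$. Every censored $j$ with $k(j)\le k$ has $q_j=0$, because $q_j<0$ would give both $w_j<\xi$ and $w_j=w_{k(j)}>2\xi$. So $y_k(q)\ge kw_k/(2\bar c)$.

This is impossible for $k=m$, so $w_m\le2\xi$. For $k\le\nu$ it gives $w_kg_k(w)\le2\bar c/k$. With $v_k=\max(w_k,2\xi)$, we therefore have $v_k^2-v_{k+1}^2\le4\bar c/k$ for every $k\le\nu$. Summing gives the required bound on $v_1^2$.

Suppose next that $w_k<-2\xi$. Censored multipliers are nonpositive, so

$$
y_{k-1}(q)=-\sum_{j\in\mathcal R_k}q_j\ge\frac{(m-k+1)|w_k|}{2\bar c}.
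$$

This is impossible for $k=1$, and the same summation bounds $\max(-w_m,2\xi)^2$.

When $X=I$ we have $q^\circ=w^\circ$, so we may take $\xi=0$ and $\bar c=1$. ∎

### A.2 Proof of Theorem 4.1 (Spacing inequalities)

**Step 1: The term $M$.** The $j$th term of $M+\langle r,u\rangle$ is $e^{u_j}(1-u_j)-\delta_j$. It is nonpositive for events. For censored subjects it is at most $2e^{2u_j/3}=2|r_j|^{2/3}$. By (7), $\langle r,u\rangle\ge\langle r,z\rangle-\nu$. Hölder's inequality now gives

$$
M\le\nu-\langle r,z\rangle+2n^{2/3}\|r\|^{2/3}.\tag{8}
$$

**Step 2: Upper bound.** For $\gamma>0$, the maximum of $\log(\gamma+x)-x+1$ over $x\ge0$ equals $\gamma$ if $\gamma\le1$, and $1+\log\gamma$ otherwise. Both values are at most $2\log(1+\gamma)$. Take $\gamma=g_k(w)$ and $x=y_kg_k(w)$, and sum over $k$. By (1) and Lemma A.2,

$$
\sum_{k\le\nu}\log(1+y_k)+\nu\log G(w)\le\langle r,w\rangle-\nu+18\|w\|^{2/3}.
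$$

Adding (8) and using (6) proves (3).

**Step 3: Lower bound.** By Lemma A.1,

$$
\log(1+y_k)\ge-\log g_k\ge\log y_k(q)+1-y_k(q)g_k.
$$

With (6) and (7), this gives

$$
\mathcal L(z)\ge\nu\log Y(q)+\nu-\langle q,z\rangle+M+\langle q,u\rangle.
$$

Put $p_j=\delta_j-q_j\ge0$. The $j$th term of $M+\langle q,u\rangle$ is

$$
e^{u_j}-p_ju_j-\delta_j\ \ge\ p_j-p_j\log p_j-\delta_j\ \ge\ 2p_j-p_j^2-\delta_j\ \ge\ -q_j^2.
$$

This proves (4). ∎

### A.3 Proof of Theorem 4.2 (Implicit bias toward maximum spacing)

Write $z=X\theta(t)$, so that $\dot\theta=X^\top r$.

**Step 1: Norm and speed.** Since $\frac d{dt}\|\theta\|^2=2\langle r,z\rangle\le2n$, we have $\|\theta(t)\|^2\le2nt$. The loss is smooth and convex, so $\|\dot\theta\|$ is nonincreasing. This and convexity give

$$
\frac s2\|\dot\theta(s)\|^2\le\mathcal L(z(s/2))-\mathcal L(z(s))\le\big\langle\dot\theta(s/2),\theta(s)-\theta(s/2)\big\rangle\le2\sqrt{2ns}\,\|\dot\theta(s/2)\|.
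$$

The finite number $A=\sup_{s\le t}\sqrt s\,\|\dot\theta(s)\|$ therefore satisfies $A^2\le8\sqrt n\,A$. Hence $\|\dot\theta(t)\|^2\le64n/t$. Because $r\in\mathcal Q$, we obtain $\|r\|^2\le64n/(\lambda t)$.

**Step 2: A self-similar comparison path.** Put

$$
\bar\theta=\sqrt{2t}\,\theta^\circ=\sqrt{2\nu t}\,\theta^*,\qquad w=X\bar\theta,\qquad q=q^\circ/\sqrt{2t}.
$$

By (2), $\dot{\bar\theta}=X^\top q$ and $\langle q,w\rangle=\nu$, and $G(w)=1/Y(q)=\Gamma\sqrt{2\nu t}$. For $t\ge\tau$ we have $\max_jq_j\le1$. Moreover,

$$
\|w\|^{2/3}\le(2\Lambda nt)^{1/3},\qquad n^{2/3}\|r\|^{2/3}\le4n(\lambda t)^{-1/3},\qquad\|q\|^2\le n/(\lambda t),
$$

and each of these is at most $Cn\varepsilon(t)$. Theorem 4.1 therefore gives

$$
\langle\dot{\bar\theta},\bar\theta-\theta\rangle-Cn\varepsilon(t)\ \le\ \mathcal L(z)+\nu\log\big(\Gamma\sqrt{2\nu t}\big)\ \le\ \langle\dot\theta,\bar\theta-\theta\rangle+Cn\varepsilon(t).\tag{9}
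$$

**Step 3: Integration.** Comparing the two ends of (9) yields $\frac d{dt}\|\theta-\bar\theta\|^2\le Cn\varepsilon(t)$. At time $\tau$ the squared distance is at most $8n\tau\le8nt\,\varepsilon(t)$. Also $\int_0^t\varepsilon(s)\,ds\le\frac32t\,\varepsilon(t)$. This proves the first bound.

Both $\|\dot\theta\|$ and $\|\dot{\bar\theta}\|$ are at most $8\sqrt{n/t}$. So both inner products in (9) are $O(n\sqrt{\varepsilon(t)})$. Since $\varepsilon(t)\le2$ in the window, the second bound follows. ∎

### A.4 Proof of Theorem 4.4 (Sharp trade-off) and Corollary 4.5

**Step 1: Order of $\Gamma_0$.** The vector $w_j=-k(j)$ has $G(w)=1$ and $\|w\|\le m\sqrt n$, which gives the lower bound. For the upper bound, (1) implies

$$
\Gamma_0\le\frac{\|q\|}{\nu\,Y(q)}\qquad(q\in\mathcal Q,\ Y(q)>0).\tag{10}
$$

Take $q_k=(m+1)/2-k$ for events and $q_j=0$ otherwise. Then $\|q\|\le m^{3/2}$ and $y_k(q)=k(m-k)/2$, so $Y(q)=(\nu!)^{2/\nu}/2\ge\nu^2/(2e^2)$.

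**Step 2: The uncensored constant.** Let $\psi=\Phi'\circ\Phi^{-1}$, with $\psi(0)=\psi(1)=0$. Then $\psi'=-\Phi^{-1}$ and $\int_0^1\log\psi=-\frac12\log(2\pi e)$. The Riemann sums below converge because their integrands are integrable and monotone near each endpoint, and their evaluation points stay at least $1/(n+1)$ from the endpoints.

Let $\zeta_k=\Phi^{-1}(1-k/(n+1))$. By the mean value theorem, $g_k(\zeta)=1/\{(n+1)\psi(s_k)\}$ for some $s_k\in(\frac k{n+1},\frac{k+1}{n+1})$. Hence $nG(\zeta)\to\sqrt{2\pi e}$. Also $\|\zeta\|^2/n\to1$. This gives the lower bound on $n^{3/2}\Gamma_0$.

Next take $q_k=n\{\psi(k/n)-\psi((k-1)/n)\}$. Jensen's inequality gives $\|q\|^2\le n$. Since $y_k(q)=n\psi(k/n)$, we have $Y(q)/n\to(2\pi e)^{-1/2}$. Now (10) completes part (a).

**Step 3: Parts (b) and (c).** Take $X=I$ and $q=\sqrt\nu\,q^\circ/B$. Lemma A.3 gives $\max_jq_j\le1$. Also $\|q\|=\nu/B$ and $Y(q)=1/(\Gamma_0B)$. Since $\langle q,z\rangle\le\nu$, inequality (4) gives part (b).

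For the upper bound in (c), fix $\epsilon\in(0,1)$ and apply Theorem 4.2 with $X=I$ at $t=(1-\epsilon)B^2/(2\nu)$. Here $\varepsilon(t)\to0$. So for large $n$ the flow has norm at most $B$ and loss $-\nu\log(\Gamma_0B\sqrt{1-\epsilon})+o(n)$. Let $\epsilon\downarrow0$.

**Step 4: The corollary.** Inequality (1), applied to $q^\circ=\sqrt\nu\,\theta^*$ and $\zeta$, gives

$$
\big\langle\theta^*,\zeta/\|\zeta\|\big\rangle\ge\frac{G(\zeta)}{\|\zeta\|\,\Gamma_0}\to1.
$$

Thus $\|\theta^*-\zeta/\sqrt n\|\to0$, and Theorem 4.2 finishes the proof. ∎

### A.5 Proof of Theorem 4.7 (Spacing maximization in homogeneous networks)

Write $\rho=\|\theta\|$. The loss stays below its initial value, so $\rho$ is bounded away from zero. If $\sigma$ never reached $n^a$, then $z$ would stay in a compact set. On that set $\|r\|$ is bounded below, because $y_1>0$. Then $\dot{\mathcal L}=-\|J^\top r\|^2$ would be at most a negative constant, which is impossible. So $t_a<\infty$.

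Start the clock $s$ at $t_a$, and let $\bar s$ be the first time at which $\sigma$ leaves $(n^a/2,n^b)$. Define

$$
v=\frac{\langle r,z\rangle}\nu,\qquad\omega=\frac{\rho\|\dot\theta\|}{D\nu},\qquad E=\Big\|\frac{\rho\,\dot\theta}{D\nu}-\frac\theta\rho\Big\|^2=\omega^2-2v+1.
$$

Then $|v|\le\omega\le1+\sqrt E$, and

$$
\frac{d\log\rho}{ds}=v,\qquad\frac{d\mathcal L}{ds}=-D\nu\,\omega^2,\qquad\|r\|\le\frac{D\sqrt n\,\omega}\sigma.\tag{11}
$$

The last inequality is the first condition of Assumption 4.6.

**Step 1: Each event contributes one unit to $\langle r,z\rangle$.** Let $A=1+2\|z\|_\infty+\log n$, so that $A\le Cn^\alpha\sigma$. Since $|h_k|\le\|z\|_\infty+\log n$, we have $1+|u_j|\le A$. For an event $k$,

$$
|u_k|\le|1-e^{u_k}|\,(1+|u_k|)\le A|r_k|.\tag{12}
$$

For a censored subject, $|r_ju_j|\le r_j^2$ if $u_j\ge0$, and $|r_ju_j|\le2|r_j|^{2/3}$ otherwise. Lemma A.1 gives

$$
0\le1-y_kg_k\le\min(1,g_k)\le2\log(1+g_k).
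$$

By (12), $\|h\|\le\|z\|+A\|r\|$. Combining these bounds with (7) and Lemma A.2,

$$
|\langle r,z\rangle-\nu|\le18\big(\|z\|+A\|r\|\big)^{2/3}+A\|r\|^2+2n^{2/3}\|r\|^{2/3}.
$$

Substituting (11), we obtain on $[0,\bar s)$

$$
|v-1|\le C\Big[\Big(\frac\sigma n\Big)^{2/3}+\frac{\omega^{2/3}}{n^{1/3}}+\frac{n^\alpha\omega^2}\sigma+\Big(\frac\omega\sigma\Big)^{2/3}\Big]\le\eta\,(1+\omega^2),\tag{13}
$$

where $\eta=O(n^{-c})$ for some $c>0$.

**Step 2: Growth of the norm.** For large $n$, (13) and $|v|\le\omega$ force $\omega\ge\frac12$. The loss is at most $m\log n$, so (11) gives $\int_0^{\bar s}\omega^2ds\le2\log n$. Hence $\bar s\le8\log n$ and $\int_0^{\bar s}|v-1|\,ds=o(1)$.

It follows that $\rho(s)=(1+o(1))\rho(0)e^s$ uniformly. So $\sigma$ exits at $n^b$, and $\bar s=(b-a)D^{-1}\log n+o(1)$. Integrating $dt=\rho^2ds/(D\nu)$ shows that $t_b<\infty$ and proves (a).

**Step 3: Monotonicity.** Let $N=D^{-1}\{\mathcal L/\nu-\log(n/\sigma)\}$. By (11) and (13), for large $n$,

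$$
\frac{dN}{ds}=v-\omega^2=-E+(1-v)\le-\frac E2+3\eta.\tag{14}
$$

The quantity in (b) is a constant multiple of $e^{-DN}$, and $\eta\bar s\to0$. This proves (b).

**Step 4: Alignment.** Theorem 4.4(a,b) with $B=\sqrt{\kappa n}\,\sigma$ gives $N\ge-C$. Now apply (3) with $w_j=-\sigma k(j)/n$, for which $G(w)=\sigma/n$ and $\|w\|\le\sigma\sqrt n$. With (11), this gives $N\le C(1+\omega)\le C(2+\sqrt E)$.

So (14) implies $dN/ds\le-cN^2$ whenever $N$ exceeds a fixed constant. Therefore $N\le C$ on $[1,\bar s]$, whatever the value of $N(0)$. This proves the loss formula in (c). Integrating (14) gives $\int_1^{\bar s}E\,ds\le C$. Outside a set of length $C/\epsilon$, we thus have $s\ge1$ and $E\le\epsilon$.

**Step 5: Near-optimality.** At such a time, take $w=J\vartheta/D\in\mathcal C$ with $\|\vartheta\|\le\rho$ and $G(w)>0$. Then $\|w\|\le\sqrt{\kappa n}\,\sigma$ and

$$
\langle r,w-z\rangle=\langle\dot\theta,\vartheta-\theta\rangle/D\le\nu(\omega-v)\le\nu E/2.
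$$

So (3) gives $\mathcal L/\nu+\log G(w)\le\epsilon/2+o(1)$, which is the second inequality in (c).

For the first, set $\hat z_k=h_k$ for events and $\hat z_j=\min(z_j,h_{k(j)})$ for censored subjects. Then $\hat z\in\mathcal C$, and Lemma A.1 gives $\mathcal L\ge-\nu\log G(\hat z)$. For events, (12) gives $|\hat z_k-z_k|\le|r_k|+Ar_k^2$. For censored subjects, $|\hat z_j-z_j|=(u_j)_+\le|r_j|$. Hence $\|\hat z-z\|_1\le\sqrt n\|r\|+A\|r\|^2=o(n)$. ∎

### A.6 Proof of Theorem 4.8 (Second descent and the cubic law)

All estimates in this subsection hold with probability tending to one. We have $m\asymp n$. Discarding early censored subjects depends only on the outcomes, so the retained $V_j$ are still independent Gaussians.

Write $X=[\mathbf U,\mathbf V]$. Then $\|\mathbf U\|^2\le Cn$ and $\max_j\|U_j\|^2\le C\log n$. The standard bound for Gaussian matrices gives $\|\mathbf V\|\le\sqrt d+2\sqrt n$ and, when $d\ge n$, smallest singular value at least $\sqrt d-2\sqrt n$ (Vershynin, 2018). For $d\ge C_0n$ with $C_0$ large, the eigenvalues of $XX^\top$ are therefore $d\{1+O(\sqrt{n/d})\}$ and lie in $[d/2,2d]$.

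**Lemma A.4 (Onset time).** *If $d\ge C_0n$ with $C_0$ large enough, then $\tau\le C\log n/d$.*

*Proof.* For a nonincreasing $v\in\mathbb R^m$ put $\tilde v_i=v_{k(i)}$. Let $\theta^j(v)$ be the vector of least norm such that, for all $i\ne j$, we have $\langle x_i,\theta\rangle=\tilde v_i$ if $i$ is an event and $\langle x_i,\theta\rangle\le\tilde v_i$ otherwise. It has the form $X^\top q$ with $q_j=0$. For censored $i$, the multiplier $q_i$ is nonpositive and vanishes if the constraint is slack.

For two vectors $v,v'$, with multipliers $q,q'$, these sign conditions give

$$
\tfrac d2\|q-q'\|^2\le\|\theta^j(v)-\theta^j(v')\|^2\le\langle q-q',\tilde v-\tilde v'\rangle.
$$

Hence $\|\theta^j(v)-\theta^j(v')\|\le\sqrt{2/d}\,\|\tilde v-\tilde v'\|$. This uses the eigenvalue bound only for the rows other than $j$.

Now let $v^\circ=(w^\circ_1,\dots,w_m^\circ)$, $\xi_j=\langle x_j,\theta^j(v^\circ)\rangle$ and $\Delta=\theta^\circ-\theta^j(v^\circ)$. The same sign conditions, together with (2), give

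$$
\max\Big\{\frac d2(q_j^\circ)^2,\ \frac{(w_j^\circ-\xi_j)^2}{2d}\Big\}\le\|\Delta\|^2\le q_j^\circ(w_j^\circ-\xi_j).
$$

So $w_j^\circ=\xi_j+c_jq_j^\circ$ for some $c_j\in[d/2,2d]$. Also $\|\theta^j(v^\circ)\|\le\|\theta^\circ\|\le\sqrt n$.

To bound $\xi_j$, condition on all data except $V_j$. Consider the Gaussian process $\langle(0,V_j),\theta^j(v)\rangle$, indexed by nonincreasing $v$ with $\|v\|_\infty\le K$ and $\|\theta^j(v)\|\le\sqrt n$. Its increments are dominated in variance by those of $\sqrt{2/d}\,\langle\gamma,\tilde v\rangle$, where $\gamma$ is a standard Gaussian vector.

Order the subjects by $k(i)$. Summation by parts bounds $\langle\gamma,\tilde v\rangle$ by $3K$ times the largest absolute partial sum of $\gamma$, whose mean is at most $2\sqrt n$. By the Sudakov–Fernique inequality, the supremum of the process has mean at most $CK\sqrt{n/d}$. Its pointwise variance is at most $n$. By Gaussian concentration and symmetry, its absolute value is uniformly at most $CK\sqrt{n/d}+C\sqrt{n\log n}$ with probability at least $1-n^{-3}$.

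Since $\|v^\circ\|_\infty\le\sqrt{2dn}$, a union bound over $j$ and over $O(\log n)$ values $K=2^i\sqrt d$ gives

$$
\xi:=\max_j|\xi_j|\le C\sqrt{n/d}\,\|v^\circ\|_\infty+C\sqrt{n\log n}.
$$

The contribution of $U_j$ is absorbed in the last term. Lemma A.3 gives $\|v^\circ\|_\infty\le2\xi+C\sqrt{d\log n}$. For large $C_0$, these two inequalities imply that both quantities are $O(\sqrt{d\log n})$. Hence $|q_k^\circ|\le C\sqrt{\log n/d}$ for every event. Since $\lambda\ge d/2$, the lemma follows. ∎

We now prove the theorem.

**Step 1: Form of the test loss.** Let $R(\beta)=\mathcal L_{\rm test}(\langle\beta,U\rangle)$. By independence, for $\theta=(\beta,\theta_V)$,

$$
\mathcal L_{\rm test}(\theta)=R(\beta)+\tfrac p2\|\theta_V\|^2.\tag{15}
$$

The function $R$ is convex, and sub-Gaussianity gives $R(\beta)\le C(1+\|\beta\|^2)$. By Cauchy–Schwarz, $S_{\langle\beta,U\rangle}(t)\ge S_0(t)^2/\mathbb Ee^{-\langle\beta,U\rangle}$, and $\mathbb E\log S_0(T)\ge-1$. So $R$ is finite. Having a unique minimizer, it has bounded sublevel sets and satisfies $|R(\beta)-R(0)|\le C(\|\beta\|+\|\beta\|^2)$.

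**Step 2: Gradient flow.** The eigenvalue bounds give $\Gamma^2=d\,\Gamma_0^2\{1+O(\sqrt{n/d})\}$. Put $t_\ell=e^{-2\ell}/(2\nu\Gamma^2)\asymp n^2e^{-2\ell}/d$. Lemma A.4 and the conditions on $\ell$ give $\varepsilon(t)\to0$ uniformly on $[t_\ell/2,2t_\ell]$. By Theorem 4.2 and monotonicity of the loss, the flow stops at time $(1+o(1))t_\ell$, and $\|\hat\theta\|^2=(1+o(1))e^{-2\ell}/\Gamma^2$.

Write $\hat\theta=(\hat\beta,\hat\theta_V)$. It lies in the row space of $X$, so

$$
\|\hat\beta\|^2\le(2/d)\|\mathbf U\|^2\|\hat\theta\|^2\le C(n/d)\,\Pi.
$$

Substituting in (15) proves (a).

**Step 3: Lower bound for every estimator.** Fix $K$. Suppose that $\theta$ has training loss at most $\nu\ell$ and excess test loss at most $K$. By Step 1, $\beta$ is bounded, so $\|\mathbf U\beta\|=O(\sqrt n)$. Then (5) gives $\|\mathbf V\theta_V\|\ge(1-o(1))e^{-\ell}/\Gamma_0$. Hence

$$
\mathcal E(\ell)\ge\min\Big\{K,\ (1-o(1))\,\Pi\,\frac d{(\sqrt d+2\sqrt n)^2}\Big\}.
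$$

As $K$ is arbitrary, this proves the lower bounds in (b) and (c).

**Step 4: Matching constructions.** In the remaining cases $d/n\to\infty$. Any score vector $\tilde z$ is realized by $\beta=\beta^*$ and $\theta_V=\mathbf V^+(\tilde z-\mathbf U\beta^*)$. By (15), the excess test loss of this fit is at most

$$
(1+o(1))\,\frac p{2d}\big(\|\tilde z\|+C\sqrt n\big)^2.
$$

For (b), Theorem 4.4(c) supplies $\tilde z$ with loss at most $\nu\ell$ and norm at most $(1+o(1))e^{-\ell}/\Gamma_0$. For (c), take

$$
\tilde z_k=-Kk\ \text{ for events},\qquad\tilde z_j=-Km-n\ \text{ for censored subjects}.\tag{16}
$$

Each term of the loss is at most $(e^K-1)^{-1}+ne^{-n}$. So $\mathcal L(\tilde z)\le\nu\ell$ for a large fixed $K$, while $\|\tilde z\|^2=O(n^3)$. ∎

### A.7 Proof of Theorem 4.9 (The quadratic law)

Add the constants to $\mathcal F_n$, identify functions that agree almost everywhere, and let $d'\le d+1$ be the resulting dimension. Write $\|f\|_1=\mathbb E|f(x)|$. With probability tending to one, $m\ge c_0n/2$.

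**Step 1: The test loss controls $\|f\|_1$.** For $t\le t_{\max}$ we have $S_f(t)\ge c_0\mathbb Ee^f$. If this is infinite, so is the test loss. Otherwise both losses are shift invariant, so we may assume $\mathbb Ee^f=1$. Then $\mathbb Ef_+\le1$, and

$$
\mathcal L_{\rm test}(f)\ge\log c_0+c_0\mathbb Ef_--\mathbb Ef_+\ge c_0\|f\|_1-C.
$$

**Step 2: Many training scores are large.** There is $c_1>0$ such that, for large $n$, the bound $\mathcal L(f)\le\nu\ell$ forces $|f(x_k)|\ge c_1n$ for at least $m/2$ events.

Suppose not, and keep only the $m'\ge m/2$ events with $|f(x_k)|<c_1n$. Deleting subjects can only lower the loss. Theorem 4.4 for the reduced dataset, with $B=c_1n^{3/2}$, gives

$$
\mathcal L(f)\ge(m'-1)\log\frac1{Cc_1}-o(1).
$$

For small $c_1$ this exceeds $\nu\ell$, a contradiction.

**Step 3: Large training scores require a large $\|f\|_1$.** We use a change of density, as in the theory of embeddings of subspaces of $L_1$ (Talagrand, 1990). By Lewis (1978), a $d'$-dimensional subspace of $L_1$ has a basis $f_1,\dots,f_{d'}$ such that $F=(\sum_lf_l^2)^{1/2}$ satisfies $\mathbb E[f_lf_{l'}/F]=\mathbf 1\{l=l'\}$. Thus $\mathbb EF=d'$. Here $F>0$, because the space contains the constants.

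Put $\bar d=\max(d',n^{3/2})=o(n^2)$ and

$$
\mathcal K(x,x')=\frac{\sum_lf_l(x)f_l(x')}{(F(x)+\bar d)\,F(x')}.
$$

Cauchy–Schwarz gives $|\mathcal K|\le1$. Since $(F+\bar d)^2\ge\bar dF$, we also have $\mathbb E_x\mathcal K(x,x')^2\le1/\bar d$. Expanding $f\in\mathcal F_n$ in the basis gives

$$
\frac{f(x)}{F(x)+\bar d}=\mathbb E_{x'}\big[\mathcal K(x,x')f(x')\big],\qquad|f|\le F\,\|f\|_1.
$$

Define

$$
Z=\sup_{f\in\mathcal F_n,\ \|f\|_1\le1}\ \sum_{i=1}^n\frac{|f(x_i)|}{F(x_i)+\bar d},\qquad W(x')=\sum_{i=1}^n\epsilon_i\,\mathcal K(x_i,x'),
$$

where the $\epsilon_i$ are independent random signs. Symmetrization and contraction (Ledoux and Talagrand, 1991) give

$$
\mathbb EZ\le\frac n{\bar d}+4\,\mathbb E\sup_{\|f\|_1\le1}\big|\mathbb E_{x'}[W(x')f(x')]\big|\le13+4\,\mathbb E\big[(|W(x')|-3)_+F(x')\big].
$$

Take $s=\log(\bar d/n)$, which is at least one for large $n$. Since $\cosh(s\mathcal K)\le1+\mathcal K^2e^s$, for each fixed $x'$ we have $\mathbb Ee^{\pm sW(x')}\le\exp(ne^s/\bar d)=e$. Therefore

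$$
\mathbb E(|W(x')|-3)_+\le2e\cdot e^{-3s}=2e\,(n/\bar d)^3\le2e/\bar d.
$$

Since $\mathbb EF\le\bar d$, we conclude that $\mathbb EZ\le13+8e$.

**Step 4: Conclusion of (a).** Markov's inequality gives $\mathbb P(F>16\bar d/c_0)\le c_0/16$. So with probability tending to one, at most $m/4$ subjects have $F(x_i)>16\bar d/c_0$. By Step 2, every $f\in\mathcal F_n$ with $\mathcal L(f)\le\nu\ell$ then satisfies $Z\|f\|_1\ge cn^2/\bar d$. Since $Z=O_P(1)$ and $n^2/\bar d\to\infty$, Step 1 proves (a).

**Step 5: Sharpness.** Partition the covariate space into $d-1$ cells of equal probability. Let $\mathcal F_n$ be spanned by $f^*$ and the cell indicators. Since $d\gg n^2$, the subjects lie in distinct cells with probability tending to one.

On the cell of each retained subject $j$, subtract a constant from $f^*$ so that $f(x_j)=\tilde z_j-\|f^*\|_\infty$, with $\tilde z$ as in (16). These constants are nonnegative and $O(n)$, and $\mathcal L(f)\le\nu\ell$. Since $f\le f^*$, we have $S_f\le S_{f^*}$. Hence

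$$
\mathcal L_{\rm test}(f)\le\mathcal L_{\rm test}(f^*)+\|f-f^*\|_1\le\mathcal L_{\rm test}(f^*)+Cn^2/d.\qquad∎
$$
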